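# Two-Sided Bounds at Every Capacity for the Value of Side Information in Shortest Path Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent must cross a directed acyclic graph with random edge weights and may first consult side information of limited capacity. Rinehart and Dahleh bounded its gain by the outer radius of the path polytope times the square root of the capacity. We give a bound that is never weaker and can be stronger by a polynomial factor. It splits the edges into two sets, charging one at its full-information value and the other at its radius. Suppose that the weights are independent, that they are Gaussian or bounded with comparable scales, and that all paths have the same mean length. Then our bound is tight to within a constant factor on every graph and at every capacity, and the value of side information can be approximated within a constant factor in randomized polynomial time. With unequal means, our bounds on performance are further separated by the spread of the mean path lengths. The results rest on a new characterization of the covering numbers of path sets.**

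***Index Terms*—Metric entropy, shortest paths, stochastic optimization, value of information.**

## I. Introduction

Suppose that an agent must travel between two vertices of a directed acyclic graph whose edge weights are random. Before committing to a path it observes a signal, which it may design freely as long as its estimate of the weights has total variance at most $C$. Let $J(C)$ be the least average path length it can achieve. Rinehart and Dahleh [1, Theorem 1] introduced this problem and proved that

$$J(C)\ge J(0)-r_o^*\sqrt C, \tag{1}$$

where $r_o^*$ is the radius of the smallest ball containing the path polytope.

Inequality (1) treats all parts of the graph alike. However, a long stretch with few alternatives is exhausted by a little information, while a stretch with many small choices keeps rewarding more. We therefore replace $r_o^*\sqrt C$ by

$$U(C)=\min_{S\subset E}\left\{w(S)+r(E\setminus S)\sqrt C\right\}, \tag{2}$$

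where $w(S)$ is the value of knowing the weights in $S$ exactly and $r(E\setminus S)$ is the radius on the remaining edges. Taking $S=\emptyset$ gives back (1).

Our main result is that this refinement is the only one needed. For independent Gaussian weights of equal variance,

$$J(0)-U(C)\le J(C)\le J_{\max}-c\,U(C)$$

on every graph and at every capacity. Here $c>0$ is universal and $J_{\max}$ is the largest mean path length. The two sides match when all paths have the same mean, as in a layered graph with identically distributed weights. The result extends to independent Gaussian or bounded weights of comparable scales, with $c$ depending on the ratio of the scales.

Several earlier works address this question. Besides (1), [1] gives two-sided bounds for linear Gaussian observations, also under a cap on mean path length. One side of those bounds uses the inner radius of the polytope, which can tend to zero. The same paper adapts the moment method of [2], and we show that this relaxation can also be off by a polynomial factor. References [3] and [4] carry the framework over to sequential information and to network flows. Reference [5] gives exact identities for the value of full information, with no capacity constraint.

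The closest recent work concerns mutual information. Reference [6] bounds Gibbs averages of Gaussian processes, with matching bounds when the process values are independent and identically distributed. Liu [7] treats a Gaussian vector and a fixed distribution of decisions, and determines the best gain up to constants as a truncated rate-distortion integral. That result needs no graph structure, but applying it here requires an optimization over distributions on exponentially many paths. Our formula involves only a set of edges, and it is false for general families of 0–1 vectors. The shape of (2) recalls the decomposition theorem for Bernoulli processes [8], which we do not use.

The paper is organized as follows. Section II fixes notation and formulates the problem. Section III develops a graph characterization, which Section IV uses to prove the performance bounds. Section V treats Gaussian weights of arbitrary variances and mutual information budgets. Section VI contains examples, and Section VII concludes.

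## II. Definitions, Notation, and Formulation

### A. Graphs

Let $G$ be a finite directed acyclic graph with edge set $E$. Parallel edges are allowed, and every vertex lies on a directed path from $s$ to $t$. We reserve the word *path* for these, and call a directed path between any two vertices a *route*. The set of paths is $P$, and a path is identified with its edge set and with its 0–1 vector.

Fix a linear order on the vertices and edges together, in which each edge falls between its endpoints. The words *before* and *after* refer to this order. For $A\subset E$ we use the following notation.

- The *trace* of $p$ on $A$ is $p\cap A$, and $d_A(p,p')=|(p\triangle p')\cap A|$.
- The *height* of $A$ is $\mathrm{ht}(A)=\max_p|p\cap A|$.
- The *radius* $r(A)$ is that of the smallest Euclidean ball containing all traces on $A$. Thus $r(E)=r_o^*$ and $r(A)\le\sqrt{\mathrm{ht}(A)}$.
- A *$k$-net for $A$* is a set of paths such that every path is within $d_A$-distance $k$ of one of them. We let $M(A,k)$ be the logarithm of the least size of such a net.

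Logarithms are natural, $H$ is Shannon entropy, and $\circ$ is the coordinatewise product. The letters $c$ and $K$ denote positive universal constants that may change from line to line.

### B. Side Information and Its Value

The weight vector $W$ has mean $\mu$ and finite second moments. Put $X=\mu-W$. Side information is any random variable $Y$ jointly distributed with $W$. It gives the estimate $\hat X=\mathbb E[X|Y]$ and uses capacity $\mathbb E\|\hat X\|^2$. Optimizing over all $Y$ that use capacity at most $C$, define

$$J(C)=\inf_Y\mathbb E\min_{p}p^T(\mu-\hat X),\qquad V(C)=\sup_Y\mathbb E\max_{p}p^T\hat X .$$

Then $J(0)=\min_pp^T\mu$, and we set $J_{\max}=\max_pp^T\mu$. The quantity $w(S)$ in (2) is

$$w(S)=\mathbb E\max_p\sum_{e\in p\cap S}X_e .$$

*Proposition 1:* We have $J(0)-V(C)\le J(C)\le J_{\max}-V(C)$. Also, $V(\epsilon^2C)\ge\epsilon V(C)$ for $0\le\epsilon\le1$.

*Proof:* The first claim follows from $J(0)\le p^T\mu\le J_{\max}$. For the second, send $Y$ with probability $\epsilon$ and an independent copy of $Y$ otherwise, without saying which was sent. The new estimate is distributed as $\epsilon\hat X$. ■

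### C. Objective

By Proposition 1, $V(C)$ is exactly the value of side information when all paths have the same mean. We seek an upper bound for $V(C)$ that is tight up to a constant and can be evaluated efficiently.

## III. Graph Characterization for Shortest Path Optimization

This section is purely combinatorial. We show that if the paths are few at one resolution, then deleting a set of small height makes them few at all finer resolutions.

### A. Lanes

*Definition 1 (Lane):* A set $L$ of edges is a lane if every path meets $L$ in a (possibly empty) run of consecutive elements of $L$.

*Lemma 1:* Let $h,k\ge1$ and $M(A,k)\le h$. There are a set $A_0\subset A$ and an integer $m\in[h,77h]$ such that $\mathrm{ht}(A\setminus A_0)\le247k$ and $A_0$ is a disjoint union of lanes, at most $m$ of which meet any one path.

*Proof:* The *span* of a route is the set of edges of $A$ that lie, in the order, between its end vertices. The *discrepancy* of two routes is the number of edges that lie in both spans and on exactly one of the routes. Put $\theta=\lfloor k/h\rfloor$.

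*Step 1: Slabs.* We rank the vertices in the manner of Littlestone's mistake trees [9]. Let $\mathcal V_0$ be the set of all vertices. Let $\mathcal V_{j+1}$ consist of the vertices from which there start two routes that end in $\mathcal V_j$ and have discrepancy greater than $\theta$. Each $\mathcal V_j$ contains all predecessors of its members, and so $\mathcal V_{j+1}\subset\mathcal V_j$.

Suppose $s\in\mathcal V_j$. Build a random path $p$ by choosing between the two routes with a fair coin $j$ times in succession, and then finishing arbitrarily. Fix $p_0\in P$. At each toss, at least one of the two routes disagrees with $p_0$ on at least $(\theta+1)/2>k/(2h)$ edges of its span. Let $b$ count the tosses that select such a route, so that $\mathbb E\,2^{-b}\le(3/4)^j$.

The successive spans are disjoint, so $d_A(p,p_0)\le k$ forces $b\le2h$. This has probability at most $4^h(3/4)^j$. Summing over $p_0$ in a smallest $k$-net gives $1\le(4e)^h(3/4)^j$, whence $j\le9h$.

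Thus $\phi(v)=\max\{j:v\in\mathcal V_j\}$ lies in $[0,9h]$ and is monotone along routes. Define $\psi$ in the same way in the reversed graph, and call the level sets of $(\phi,\psi)$ *slabs*. A route between two vertices of a slab stays in that slab, and a path visits at most $19h$ slabs.

By the definition of $\phi$ and $\psi$, two routes in a slab with the same first vertex, or the same last vertex, have discrepancy at most $\theta$. Hence two routes in a slab with any common vertex have discrepancy at most $2\theta$.

*Step 2: Forced edges.* Call a route *long at $e$* if it has more than $4\theta$ edges of $A$ before $e$ and more than $4\theta$ after $e$. It need not contain $e$. An edge $e\in A$ inside a slab is *forced* if the following two conditions hold.

1. Some route in the slab contains $e$ and is long at $e$.
2. If two routes in the slab share a vertex and are both long at $e$, then both or neither contain $e$.

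Edges between slabs are not forced.

Let $\pi$, running from $u$ to $v$, be the part of a path inside one slab. Suppose that $e\in\pi\cap A$ is not forced although $\pi$ is long at $e$. Then condition 2 fails for some routes $\alpha\ni e$ and $\beta\not\ni e$. The discrepancies of $(\pi,\alpha)$ and $(\alpha,\beta)$ total at most $4\theta$.

Whichever of the three routes starts last has more than $4\theta$ edges of $A$ before $e$, and these lie in all three spans. So one of them is common to the three routes. The same holds after $e$. Splicing $\beta$ into $\pi$ gives a route from $u$ to $v$ that avoids $e$.

There are two routes from $u$ to $v$ that share only the edges lying on every such route. To see this, give those edges capacity 2 and all others capacity 1, and decompose an integer flow of value 2. One of the two routes misses $e$, and each has discrepancy at most $\theta$ with $\pi$. So there are at most $2\theta$ edges $e$ of this kind.

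The route $\pi$ fails to be long at no more than $2(4\theta+1)$ of its edges in $A$. Counting also the edges between slabs, a path has at most $19h(10\theta+3)$ unforced edges of $A$.

*Step 3: Lanes.* For forced edges in one slab, write $e\to e'$ if some route leads from $e$ to $e'$ with no forced edge in between. Suppose $e\to e'$ and $e\to e''$, with $e'$ before $e''$. By condition 1, both connecting routes extend within the slab to routes that are long at $e'$. They share $e$, so by condition 2 the second one contains $e'$. This contradicts $e\to e''$.

Hence each forced edge has at most one successor and, symmetrically, at most one predecessor. The relation therefore splits the forced edges into chains. Within each slab, the forced edges of a path form a run in a single chain. So the chains are lanes, and a path meets at most $19h$ of them.

If $\theta\ge1$, let $A_0$ be the set of forced edges. Then $\mathrm{ht}(A\setminus A_0)\le247h\theta\le247k$. If $\theta=0$, let $A_0=A$ and make each unforced edge a lane by itself. In both cases $m=\lceil76h\rceil$ suffices. ■

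### B. Refining a Net

The next lemma replaces a deletion of edges that depends on the path by a single deletion that serves all paths. Its proof, given in the Appendix, uses the fact that two paths through a common edge can exchange their continuations.

*Lemma 2:* Let $R\subset E$ and $u>0$, and let $\mathcal Q$ be a family of at most $e^h$ subsets of $R$. Suppose that every path $p$ contains some $q\in\mathcal Q$ with $|(p\cap R)\setminus q|\le u$. Then some $T\subset R$ satisfies

$$\mathrm{ht}(R\setminus T)\le134u,\qquad M(T,0)\le134(h+u).$$

*Lemma 3:* Let $A$ be a disjoint union of lanes, at most $m$ of which meet any one path. Let $M(A,k)\le h$ with $k>0$. For each integer $\tau\ge1$ there is $A'\subset A$ with

$$\mathrm{ht}(A\setminus A')\le804\big(k+m(\tau-1)\big),\qquad M\big(A',4m(\tau-1)\big)\le804\,(h+m+k/\tau).$$

*Proof:* Cut each lane into *cells* of $\tau$ consecutive edges, the last cell possibly shorter. Let $R$ be the set of first edges of cells. A run of $l$ edges contains at most $(l+\tau-1)/\tau$ elements of $R$.

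Given $p$, let $p_0$ be a nearest path in a smallest $k$-net, and put $q=p\cap p_0\cap R$. Within $A$, each of $p\setminus p_0$ and $p_0\setminus p$ consists of at most $2m$ runs with at most $k$ edges in total. Each therefore contains at most

$$u=\big(k+2m(\tau-1)\big)/\tau$$

elements of $R$.

The set $q$ is obtained from $p_0\cap R$ by trimming the two ends of at most $m$ runs, removing at most $u$ elements in all. Given $p_0$, there are at most $\binom{\lfloor u\rfloor+2m}{2m}\le e^{u+2m}$ ways to do this. Apply Lemma 2 with $h+u+2m$ in place of $h$, and let $A'$ be the union of the cells whose first edge is in $T$.

A path meets at most $m$ cells without containing their first edge. Hence $\mathrm{ht}(A\setminus A')\le134u\tau+m(\tau-1)$.

Two paths with the same trace on $T$ can differ on a cell of $A'$ only if one of them contains some but not all of that cell. There are at most $4m$ such cells, and each contributes at most $\tau-1$ to $d_{A'}$. So $M(A',4m(\tau-1))\le134(h+2u+2m)$, and $u\le k/\tau+2m$. ■

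We can now state the characterization.

*Theorem 1:* Let $A\subset E$, $h,k\ge1$, and $M(A,k)\le h$. There is $S\subset A$ such that

$$\mathrm{ht}(A\setminus S)\le Kk\qquad\text{and}\qquad M(S,\epsilon k)\le Kh/\sqrt\epsilon\quad\text{for all }0<\epsilon\le1 .$$

*Proof:* Take $A_0$ and $m$ from Lemma 1. Put $\lambda=804^2$, and let $n\ge1$ be the least integer with $m\lambda^n\ge k$. Set $k_0=k$ and, for $1\le j\le n$,

$$\tau_j=\lambda^{n-j},\qquad k_j=4m(\tau_j-1).$$

Then $k_n=0$, $k_j\le4k\lambda^{1-j}$, and $k_{j-1}/\tau_j\le4m\lambda$.

Lanes remain lanes when edges are discarded from them. We may thus apply Lemma 3 with $\tau_1,\dots,\tau_n$ in turn, obtaining $A_0\supset A_1\supset\dots\supset A_n=S$. The heights of the discarded sets are bounded by a geometric series, so $\mathrm{ht}(A\setminus S)\le Kk$.

Moreover, $M(S,k_j)\le M(A_j,k_j)\le h_j$, where $h_0=h$ and $h_j=804(h_{j-1}+5m\lambda)$. Since $h_j+10m\lambda\le804(h_{j-1}+10m\lambda)$, we get $h_j\le11m\lambda^{1+j/2}$. Given $\epsilon$, take the least $j\ge1$ with $k_j\le\epsilon k$. Then $\lambda^j\le4\lambda^2/\epsilon$, and so $h_j\le Kh/\sqrt\epsilon$. ■

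## IV. Performance Bounds Using the Graph Characterization

### A. Arbitrary Edge Weights

We begin with a two-sided bound that holds for every distribution but has a variable for each path. Its proof is a minimax argument of a kind that is standard in information design [10].

*Proposition 2:* For $C>0$, let

$$U_0(C)=\inf_{f:P\to\mathbb R^E}\left\{\mathbb E\max_pf(p)^TX+\sqrt C\max_p\|p-f(p)\|\right\}.$$

Then $U_0(C)/2\le V(C)\le U_0(C)$.

*Proof:* For the upper bound, write $p^T\hat X=f(p)^T\hat X+(p-f(p))^T\hat X$. Apply Jensen's inequality to the first term and the Cauchy–Schwarz inequality to the second.

For the lower bound, fix $v>V(C)$. A rule that selects $p$ with probability $\varphi_p(X)$ has moments $\nu_p=\mathbb E\varphi_p(X)$ and $y_p=\mathbb E[\varphi_p(X)X]$. The achievable pairs $(\nu,y)$ form a convex set, which is compact by weak-* compactness of the set of rules.

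Used as side information, the selected path has capacity $C'=\sum_p\|y_p\|^2/\nu_p$, with $0/0=0$. By Proposition 1, $\sum_pp^Ty_p\le v\max\{1,\sqrt{C'/C}\}$. Consequently,

$$\inf_f\sum_p\left(f(p)^Ty_p+\frac Cv\,\nu_p\|p-f(p)\|^2\right)=\sum_pp^Ty_p-\frac{vC'}{4C}\le v .$$

By Sion's minimax theorem, for each $v'>v$ some $f$ satisfies

$$\mathbb E\max_p\left\{f(p)^TX+\frac Cv\|p-f(p)\|^2\right\}\le v'.$$

Dropping the second term gives $\mathbb E\max_pf(p)^TX\le v'$. Fixing $p$ gives $C\|p-f(p)\|^2\le vv'$. Now let $v$ and $v'$ decrease to $V(C)$. ■

To obtain a small optimization, we restrict $f$ to act on each coordinate separately. For $a,z\in[0,1]^E$, define the convex function

$$F(a,z)=\mathbb E\max_p(a\circ p)^TX+\sqrt C\max_p\|(1-a)\circ p-z\|,$$

and let $U^*(C)=\min F$.

*Theorem 2:* For every distribution of $W$ with finite second moments,

$$V(C)\le U^*(C)\le U(C)\le\min\{r_o^*\sqrt C,\;w(E)\}.$$

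In particular, $J(C)\ge J(0)-U(C)$.

*Proof:* Take $f(p)=a\circ p+z$ in Proposition 2. For the second inequality, let $a$ be the indicator of $S$ and $z$ the center of the smallest ball containing the traces on $E\setminus S$. For the third, take $S=\emptyset$ and $S=E$. ■

### B. A Matching Bound for Independent Edge Weights

*Assumption 1:* The edge weights are independent, and those outside a set $E_0$ are deterministic. For some $\sigma>0$ and $\kappa\ge1$, one of the following holds.

- **(G)** Each $X_e$ with $e\in E_0$ is Gaussian, with standard deviation in $[\sigma,\kappa\sigma]$.
- **(B)** Each $X_e$ with $e\in E_0$ satisfies $|X_e|\le\kappa\sigma$ and $\mathbb E|X_e|\ge\sigma$.

We use Sudakov's minoration and Talagrand's version of it for random signs [11, Lemma 2.4.2 and Section 5.3]. Let $\mathcal T$ be a set of 0–1 vectors with pairwise Hamming distances at least $k$. If $g$ is standard Gaussian and $\varepsilon$ has independent fair signs, then

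$$\mathbb E\max_{y\in\mathcal T}y^Tg\ge c\sqrt{k\ln|\mathcal T|},\qquad \mathbb E\max_{y\in\mathcal T}y^T\varepsilon\ge c\min\left\{\sqrt{k\ln|\mathcal T|},\,k\right\}. \tag{3}$$

The following is our main result.

*Theorem 3:* Under Assumption 1, for every graph and every $C\ge0$, we have $V(C)\ge c\,U(C)/\kappa^2$. Hence

$$J(0)-U(C)\le J(C)\le J_{\max}-\frac{c}{\kappa^2}\,U(C).$$

*Proof:* Rescale so that $\sigma=1$, and write $d=d_{E_0}$. In both cases,

$$\mathbb E\,e^{y^TX}\le e^{\kappa^2\|y\|^2/2}\quad\text{for all }y. \tag{4}$$

Suppose first that $C\ge1$, and put $h=C$.

*Step 1: The side information.* Choose $\lfloor e^h\rfloor$ paths by farthest-first traversal [12]: the first is arbitrary, and each later one is as far as possible from those already chosen. Call this set $\mathcal N$. Let $k$ be the largest distance from a path to $\mathcal N$, and put $w_{\mathcal N}=\mathbb E\max_{p\in\mathcal N}p^TX$.

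Let $Y$ name a member of $\mathcal N$ that maximizes $p^TX$. This signal gains at least $w_{\mathcal N}$. By Jensen's inequality and (4), for every vector $y$,

$$e^{y^T\mathbb E[X|Y=i]}\le e^{\kappa^2\|y\|^2/2}/\Pr(Y=i).$$

Optimizing over $y$ and averaging over $i$, as in [13], shows that $Y$ uses capacity at most $2\kappa^2H(Y)\le2\kappa^2C$. By Proposition 1,

$$V(C)\ge w_{\mathcal N}/(\sqrt2\,\kappa). \tag{5}$$

It remains to prove that $U(C)\le K\kappa\,w_{\mathcal N}$. If $k=0$, then $w_{\mathcal N}=w(E)\ge U(C)$. So assume $k\ge1$.

*Step 2: Minoration.* The members of $\mathcal N$ are at pairwise distance at least $k$, and $\ln|\mathcal N|\ge h/2$.

In case (G), $X_e$ is a standard Gaussian plus independent centered noise. In case (B), every real $y$ satisfies

$$\mathbb E|X_e-y|\ge\max\{1-|y|,|y|\}\ge\mathbb E|\varepsilon_e/2-y|,$$

so $X_e$ dominates $\varepsilon_e/2$ in the convex order. By independence, (3) applies to $X$ in the respective case, with a smaller constant.

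If (B) holds and $k<h$, then $w_{\mathcal N}\ge ck$. Hence $U(C)\le w(E)\le w_{\mathcal N}+\kappa k\le K\kappa\,w_{\mathcal N}$, as required. In all other cases,

$$w_{\mathcal N}\ge c\sqrt{kh}. \tag{6}$$

*Step 3: The partition.* Since $M(E_0,k)\le h$, Theorem 1 gives $S\subset E_0$ with $r(E_0\setminus S)\le K\sqrt k$. For each $j\ge1$ it also gives a $2^{-j}k$-net $\mathcal N_j$ for $S$ with $\ln|\mathcal N_j|\le K2^{j/2}h$. Put $\mathcal N_0=\mathcal N$ and

$$w_j=\mathbb E\max_{p\in\mathcal N_j}\sum_{e\in p\cap S}X_e .$$

Then $w_j=w(S)$ for large $j$. Also $w_0\le w_{\mathcal N}$, by independence and Jensen's inequality applied to the weights outside $S$.

We now use Dudley's chaining. Each member of $\mathcal N_j$ is within $d_S$-distance $2^{1-j}k$ of a member of $\mathcal N_{j-1}$. So (4) gives

$$w_j-w_{j-1}\le\kappa\sqrt{2^{2-j}k\ln|\mathcal N_j|}\le K\kappa\,2^{-j/4}\sqrt{kh}.$$

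Adding the deterministic edges to $S$ leaves $w(S)$ unchanged. Summing over $j$ and using (6),

$$U(C)\le w(S)+r(E_0\setminus S)\sqrt C\le w_{\mathcal N}+K\kappa\sqrt{kh}\le K\kappa\,w_{\mathcal N}.$$

*Step 4: Small capacities.* When $h=1$, we have $\mathcal N=\{p_1,p_2\}$ with $p_2$ farthest from $p_1$. Thus $r(E_0)\le\sqrt{d(p_1,p_2)}\le Kw_{\mathcal N}$ by (3). For $C\le1$, Proposition 1 and (5) then give

$$V(C)\ge\sqrt C\,V(1)\ge c\,r(E_0)\sqrt C/\kappa\ge c\,U(C)/\kappa. \tag{7}$$

■

*Remark 1:* The signal in Step 1 is a recommendation from a fixed list of well-separated paths, diluted as in Proposition 1. The list may be exponentially long, and we do not claim that the signal can be generated efficiently.

### C. Computing the Bound

*Corollary 1:* Under Assumption 1, given $\mu,\sigma,\kappa$ and samples of $W$, one can estimate $V(C)$ within a factor $K\kappa^2$, with probability at least $2/3$, in $O(\kappa^4|E|^3)$ arithmetic operations.

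*Proof:* Take $\sigma=1$ and $n=|E|$. One longest path computation finds $p_2$ in Step 4 above, and $\sqrt{d(p_1,p_2)}$ is within a factor 2 of $r(E_0)$. By (7) and Theorem 2, this settles the cases $C\le1$ and $r(E_0)=0$.

Since $V$ is constant for $C\ge\kappa^2n$, we may now assume $1\le C\le\kappa^2n$ and $V(C)\ge c/\kappa$. By Theorems 2 and 3, it suffices to estimate $U^*(C)$ to a small constant relative error.

Because $p$ is a 0–1 vector, $\|(1-a)\circ p-z\|^2$ is affine in $p$. So one sample and two longest path computations give an unbiased subgradient of $F$, with second moment $O(\kappa^2n)$. The domain of $F$ has diameter $\sqrt{2n}$.

After $N$ steps, averaged projected subgradient descent therefore has expected error $O(\kappa n/\sqrt N)$ [14]. Evaluating $F$ at the output with $N$ fresh samples adds an error of the same order. Take $N=K\kappa^4n^2$ and apply Markov's inequality. Each step costs $O(n)$. ■

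## V. Performance Bounds in the Gaussian Case

In this section the $X_e$ are independent Gaussians with arbitrary standard deviations $\sigma_e\ge0$.

### A. Arbitrary Variances

*Corollary 2:* For every $C>0$, we have $V(C)\ge c\,U(C)/\ln(2|E|)$.

*Proof:* For $A\subset E$, let $V_A$ and $U_A$ refer to the problem in which $X$ is set to zero outside $A$. Independence gives $V_A\le V$. Since $w$ and $r$ are subadditive, $U\le\sum_AU_A$ for any partition of $E$. It suffices to find a partition into $O(\ln(2|E|))$ classes, each with $U_A\le KV$.

The edges that lie on every path form one class, with $U_A=0$.

The other edges with $\sigma_e^2\ge C$ form a second class $A$. Noisy observations of these edges produce independent estimates of variance exactly $C$. Applying (7) to those estimates gives $V\ge c\,r(A)\sqrt C\ge cU_A$.

Let $\sigma_*$ be the largest remaining standard deviation. Revealing that edge shows that $V\ge\sigma_*/\sqrt{2\pi}$. The remaining edges with $\sigma_e\le\sigma_*/|E|$ form a class with $U_A\le w(A)\le\sigma_*$. The rest fall into at most $1+\log_2|E|$ classes to which Theorem 3 applies with $\kappa=2$. ■

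### B. A Mutual Information Budget

Mutual information is raised in [1, Section II-F] as an alternative measure of capacity. For that measure the logarithm disappears.

Define $V_I(B)$ as $V(C)$ was defined, but under the constraint $I(W;Y)\le B$. Let $r_\sigma(A)$ be the radius of the traces on $A$ after coordinate $e$ is multiplied by $\sigma_e$, and put

$$U_I(B)=\min_{S\subset E}\left\{w(S)+r_\sigma(E\setminus S)\sqrt{2B}\right\}.$$

*Theorem 4:* For independent Gaussian weights of arbitrary variances, on every graph and for every $B\ge0$,

$$c\,U_I(B)\le V_I(B)\le U_I(B).$$

*Proof:* Write $X_e=\sigma_eg_e$ on the random edges, with $g$ standard Gaussian. The Donsker–Varadhan inequality gives $\mathbb E\|\mathbb E[g|Y]\|^2\le2I(W;Y)$. The upper bound follows as in Theorem 2, with the paths scaled by $\sigma_e$.

For the lower bound, suppose first that every $\sigma_e$ is 0 or 1, so that $U_I(B)\le\sqrt2\,U(B)$.

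If $B\ge1$, use the signal from Step 1 of the proof of Theorem 3 with $h=B$. It has entropy at most $B$ and gains at least $w_{\mathcal N}\ge cU(B)$.

If $B<1$ and $r(E_0)>0$, the signal for $h=1$ is a fair bit. Send it with probability $\sqrt B$, and send a fresh fair bit otherwise. The mutual information is at most $B$, and the gain is at least $c\,r(E_0)\sqrt B\ge cU(B)$. If $r(E_0)=0$, there is nothing to prove.

Next suppose that the variances are integers. Replace each random edge $e$ by $\sigma_e^2$ edges of unit variance in series. A signal for the new graph is a signal for $G$ with the same gain and no greater mutual information.

Given an optimal set $S'$ in the new graph, let $S$ consist of the edges having at least half of their pieces in $S'$. Each term in the definition of $U_I$ grows by a factor of at most $\sqrt2$ in passing from $S'$ to $S$. This proves the integer case.

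Both $V_I$ and $U_I$ are homogeneous and continuous in the positive $\sigma_e$, so the general case follows. ■

## VI. Examples

The first example compares our bound with earlier ones. The other two show that the graph structure and independence cannot simply be dropped.

*Example 1:* Let $G$ have two stages in series. The first consists of two disjoint routes with $l^3$ edges each. The second consists of $l^2$ successive pairs of parallel edges. Take independent standard Gaussian weights and $C=l$.

With $S$ equal to the first stage, $w(S)=l^{3/2}/\sqrt\pi$ and $r(E\setminus S)=l/\sqrt2$. Revealing the difference between the two long routes uses capacity 1 and gains $w(S)$. Hence

$$\frac{l^{3/2}}{\sqrt\pi}\le V(l)\le U(l)\le\left(\frac1{\sqrt\pi}+\frac1{\sqrt2}\right)l^{3/2}.$$

In contrast, $r_o^*\sqrt C\ge l^2/\sqrt2$, and the full-information bound is at least $l^2/\sqrt\pi$. The moment relaxation [1, eq. (8)] admits the estimate $\pm(p_1-p_2)/(\sqrt2\,l)$, where $p_1$ and $p_2$ differ only in the first stage, and this gains $l^2/\sqrt2$. All three bounds overstate the value by a factor of order at least $|E|^{1/6}$.

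*Example 2:* Replace $P$ by the subset of $\{0,1\}^{l^4}$, $l\ge2$, consisting of the all-ones vector and the vectors with at most $l^3$ ones. Take independent standard Gaussian weights and $C=l$.

In Proposition 2, let $f$ fix the all-ones vector and send the others to zero. This gives $V(l)\le2l^2$. However, $w(S)\ge cl^3$ if $|S|\ge l^4/2$, and $r(E\setminus S)\ge cl^2$ otherwise. So $U(l)\ge cl^{5/2}$, and Theorem 3 fails for general 0–1 families.

*Example 3:* Place a route with an odd number $n$ of edges in parallel with one deterministic edge. Let $X_i=(-1)^ig$ on the $i$th edge of the route, for a single standard Gaussian $g$. Then $V(1)\le1/(2\sqrt n)$.

If $S$ contains the whole route, then $w(S)=1/\sqrt{2\pi}$. Otherwise $r(E\setminus S)\ge1/2$. So $U(1)\ge1/\sqrt{2\pi}$, and Theorem 3 fails for correlated weights.

## VII. Conclusion and Future Work

The radius bound of [1] was sharpened by applying it to only part of the graph. For independent Gaussian or bounded weights of comparable scales and equal path means, the resulting bound determines the value of side information up to a constant factor and leads to an efficient approximation.

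Several questions remain. The constants from our proof are very large, and we have not tried to optimize them. When path means differ, our bounds on $J(C)$ are separated by the additional term $J_{\max}-J(0)$, and closing this gap remains open. It would also be useful to treat heavy-tailed weights and to generate near-optimal side information in polynomial time.

## Appendix

*Proof of Lemma 2:* Call the members of $\mathcal Q$ *cores*. We first build an observer that learns most of a path cheaply without looking ahead. We then exchange continuations of paths to turn its adaptive choices into a fixed set. The observer combines Bayesian mixture coding with randomized queries, as in label efficient prediction [15].

*Step 1: The observer.* Put $\beta=3+h/u$. The observer scans $R$ in order and keeps a distribution on $\mathcal Q$, initially uniform. At edge $e$, let $\pi_e$ be the total weight of the cores containing $e$. The observer *probes* $e$ with probability

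$$\rho_e=\min\{1,\ \beta/\ln(2/\pi_e)\},$$

where $\rho_e=0$ if $\pi_e=0$. It makes these choices using independent uniform variables $\omega=(\omega_e)$.

A probe reveals $p_e$. The observer then updates by Bayes' rule, pretending that $p_e=1$ has probability 1 under the cores containing $e$ and probability $\pi_e/2$ under the others. Its predicted probability that $p_e=1$ is

$$m_e=\pi_e+(1-\pi_e)\pi_e/2\in[\pi_e,\,3\pi_e/2].$$

Let $e^{-\Lambda}$ be the product of the predicted probabilities of the observed bits.

Fix $p$ and a core $q\subset p$ with $|(p\cap R)\setminus q|\le u$. The weight of $q$ stays positive, and $e^{-\Lambda}$ is at least $e^{-h}$ times the likelihood under $q$. Thus

$$\Lambda\le h+\sum_{\text{probed }e\in p\setminus q}\ln\frac2{\pi_e}+\sum_{\text{probed }e\notin p}\ln\frac1{1-\pi_e/2}.$$

Since $(1-\pi_e/2)^2\ge1-m_e$, the last sum is at most $\Lambda/2$. The first sum has mean at most $\beta u$. Hence

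$$\mathbb E\Lambda\le2h+2\beta u=4h+6u. \tag{8}$$

If $e\in q$ and $\rho_e<1$, then $\ln(2/\pi_e)>3>2\ln3$, so $\ln(1/m_e)\ge\frac12\ln(2/\pi_e)$. Such an edge contributes at least $\beta/2$ to $\Lambda$ in conditional expectation. The expected number of such edges is therefore at most $2\mathbb E\Lambda/\beta\le8u$. Including the edges outside $q$,

$$\mathbb E\,\big|\{e\in p\cap R:\ e\text{ is not probed}\}\big|\le9u. \tag{9}$$

Let $Z$ be the record of the observed bits. For fixed $\omega$, the numbers $e^{-\Lambda}$ sum to at most 1 over all records. So $H(Z|\omega)\le4h+6u$ for any random path independent of $\omega$. Whether $e$ is probed depends only on $\omega$ and on the part of the path before $e$.

*Step 2: Exchanging continuations.* Fix a distribution $\nu$ on $P$, and let $x_e=\nu(e\in p)$. For a set $T\subset R$ of edges with $x_e>0$, define a distribution $\nu^T$ as follows. Begin by following a sample from $\nu$. After traversing any $a\in T$, switch to a fresh sample from $\nu(\,\cdot\,|a\in p)$.

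Call the elements of $T\cup\{s,t\}$ *states*, with $x_s=x_t=1$. By induction along the order, each piece of a path between consecutive states has the same probability under $\nu^T$ as under $\nu$. Thus the two distributions have the same edge marginals, and the same probability $x_{ab}$ that $a$ and $b$ are consecutive states.

Under $\nu^T$ the sequence of states is a Markov chain, with entropy

$$H^*=\sum_{a,b}x_{ab}\ln\frac{x_a}{x_{ab}}=\sum_{a,b}x_{ab}\ln\frac{x_b}{x_{ab}}.$$

The second equality is flow conservation. The first expression is also the cross-entropy of the state sequence under $\nu$ relative to this chain, so $H_\nu(p\cap T)\le H^*$.

Under $\nu^T$, the law of the path up to and including position $e$ depends only on the elements of $T$ before $e$. We may therefore define $T$ by scanning $R$ in order. We put $e$ in $T$ exactly when $x_e>0$ and

$$\Pr\nolimits_{\nu^T}(e\text{ is probed}\mid e\in p)\ge1/2 .$$

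By (9) and the equality of marginals, $\mathbb E_\nu|p\cap(R\setminus T)|\le18u$.

*Step 3: Bounding $H^*$.* Draw $p$ from $\nu^T$. Given $(\omega,Z)$, we encode its states backward from $t$. At a state $b$, let $a^\circ$ be the last state before $b$ that a probe showed to be on $p$, or $s$ if there is none. Assign to a candidate predecessor $a$ the probability

$$\tfrac12\mathbf 1[a=a^\circ]+\tfrac12\,x_{ab}/x_b .$$

If the true predecessor $a$ was probed or equals $s$, then $a=a^\circ$. By the arithmetic-geometric mean inequality, the cost is then at most $\frac12\ln(x_b/x_{ab})$. Otherwise the cost is at most $\ln2+\ln(x_b/x_{ab})$.

Given $a\in p$, the next state is independent of whether $a$ was probed, and $a$ is unprobed with probability at most $1/2$. By (9), the expected total cost is at most $\frac34H^*+9u\ln2$. Hence

$$H^*\le H(Z|\omega)+H(p\cap T\mid Z,\omega)\le4h+6u+\tfrac34H^*+9u\ln2,$$

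which gives $H^*\le16h+49u$.

*Step 4: One set for all paths.* We have shown that for every $\nu$, some $T\subset R$ satisfies

$$\Phi(\nu,T):=\frac{\mathbb E_\nu|p\cap(R\setminus T)|}{u}+\frac{H_\nu(p\cap T)}{h+u}\le67 .$$

The function $\Phi$ is continuous and concave in $\nu$. By the minimax theorem, there is a random set $\mathbf T$ with $\mathbb E\,\Phi(\nu,\mathbf T)\le67$ for all $\nu$. Let

$$T^*=\{e\in R:\ \Pr(e\in\mathbf T)\ge1/2\}.$$

Taking $\nu$ to be a point mass gives $\mathrm{ht}(R\setminus T^*)\le134u$.

Every element of $T^*$ lies in $\mathbf T$ with probability at least $1/2$. Shearer's inequality [16] therefore gives

$$H_\nu(p\cap T^*)\le2\,\mathbb E\,H_\nu(p\cap\mathbf T)\le134(h+u).$$

Choosing $\nu$ so that the trace on $T^*$ is uniformly distributed yields $M(T^*,0)\le134(h+u)$. ■
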